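# How Long Does Gradient Descent Take to Select Its Training Examples in High-dimensional ReLU Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU neuron trained by gradient descent (GD) fits only the examples on which it becomes active. For $n$ random features in dimension $d\gtrsim n^2$, Lai et al. (2026) showed that the active set is fixed after one step if the initialization is small and activates every example. We ask what happens when the initialization is chosen without looking at the data. For Gaussian features and positive labels, we prove that GD sets off an avalanche, in which each newly fitted example can activate others, and that this avalanche becomes critical without any tuning. The active set keeps changing for $\sqrt n$ steps and the excess risk decays like $1/t$, both up to logarithmic factors, although the Gram matrix has condition number $1+o(1)$. The limit is the interpolator of the selected examples that is closest to the initialization. From a small initialization, the selected fraction tends to a constant between $0.777$ and $0.864$, compared with $1/2$ for exactly orthogonal data. The normalized pre-activations of the rejected examples have density $2z$ at small distance $z$ from the threshold, whatever the step size. The proofs couple GD to Brownian particles and rest on a monotonicity formula for the resulting system.

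## 1 Introduction

On a well-conditioned least-squares problem, GD converges geometrically to the interpolator nearest to its initialization. A ReLU neuron adds a discrete decision to this picture, because inactive examples do not contribute to the gradient. Once the set of active examples stops changing, training is again linear regression. To understand the implicit bias and the speed of GD, one must therefore know which set is selected, and when.

Lai et al. (2026) settled both questions on high-dimensional data for an initialization built from the data so that all examples are active. They also showed, by simulation and with a two-point example, that an initially inactive example can stay inactive forever. This leaves a natural question. *From a random initialization, how many of the initially inactive examples does GD recover, and how long does that take?*

For exactly orthogonal data the answers are "none" and "no time", since examples do not interact. One might expect the same whenever the Gram matrix is close enough to a multiple of the identity. We show that this fails for Gaussian data in every dimension $d\gtrsim n^2$, however large.

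**Our contributions:** We study a single ReLU neuron with positive labels. The initialization is any nonzero, data-independent vector whose norm is at most a constant times that of the minimum-norm interpolator.

- We identify the limit of GD and the asymptotic fraction of examples that it fits (Theorem 1).
- We show that the last activation occurs at step $n^{1/2+o(1)}$, and that the excess risk is $t^{-1+o(1)}$ for $n^{1/2-o(1)}$ steps (Theorem 2).
- We show that the rejected examples end in a universal critical profile near the activation threshold (Theorem 3).

**Our techniques in a nutshell:** The pre-activation of an inactive example behaves like a Brownian motion whose clock is the fraction of examples activated so far. The clock therefore advances only when examples cross the threshold. We compute the density of inactive examples near the threshold in two ways. A monotonicity formula shows that it cannot exceed a critical value. A local-time formula shows that every large jump of the clock raises it. Together they force the clock to make many small jumps.

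### 1.1 Related Work

Table 1 places our results. Vardi and Shamir (2021) showed that no explicit regularizer describes a ReLU neuron on worst-case data. Boursier et al. (2022) and Town et al. (2026) analyze two-layer networks on orthogonal inputs, where a strictly inactive example stays inactive. Dana et al. (2025) prove exponential convergence for $d\gtrsim n^2$ and logarithmic width, using the fact that each example is active on a suitable neuron from the start. Lee et al. (2022) observe, for nonnegative inputs, that small initializations tend to activate more examples. We know of no earlier result that determines the number of recovered examples or the time needed to recover them.

| Data | Initialization | Fitted fraction | Last activation | Excess risk |
|---|---|---|---|---|
| Orthogonal | isotropic random | $1/2$ | step $0$ | geometric |
| $d\gtrsim n^2$ (Lai et al., 2026) | small, all examples active | $1$ | step $0$ | geometric |
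| $d\gtrsim n^2$ (this work) | small, data-independent | in $(0.777,0.864)$ | step $n^{1/2+o(1)}$ | $t^{-1+o(1)}$ |

*Table 1: A single ReLU neuron with positive labels.*

The closest dynamics that we know come from the physics of amorphous solids. In the model of Hébraud and Lequeux (1998), stresses diffuse at a rate proportional to the rate of yield events. Sollich et al. (2017) found by asymptotic expansion that this rate generically decays like $t^{-2}$ in the glassy regime, and that the frozen profile vanishes linearly at the threshold. Theorems 2 and 3 show analogous behavior for GD, which is a different system with discrete time and finitely many particles. The reading of such a profile, called a pseudogap, as a sign of marginal stability is reviewed by Müller and Wyart (2015).

We also borrow three techniques. Revealing a Gaussian matrix along an iteration follows Bolthausen (2014). Using the number of activated sites as a clock is standard for epidemics and bootstrap percolation (Janson et al., 2012). Testing a stopped Brownian motion against heat kernels is classical in first-passage theory (Peskir, 2002).

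**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $x_+=\max(x,0)$. The density of $\mathcal N(0,s)$ is $\varphi_s$, and $\Phi$ is the standard normal distribution function. Constants $c,C>0$ may change from line to line. They depend only on the parameters $h$, $\bar a$ and $y_{\max}/y_{\min}$ below, which stay fixed as $n\to\infty$. "With high probability" means with probability at least $1-Cn^{-2}$. Throughout,
$$\varepsilon:=n^{-1/2}\log^3 n .$$

## 2 Problem Setup

Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$. We minimize $\mathcal R(w)=\frac12\sum_i\big((x_i^\top w)_+-y_i\big)^2$ by GD with step size $\eta$:
$$w^{(t+1)}=w^{(t)}+\eta X^\top r^{(t)},\qquad r_i^{(t)}=\mathbb 1\{\beta_i^{(t)}>0\}\,(y_i-\beta_i^{(t)}),\qquad \beta^{(t)}=Xw^{(t)}.$$
All results are stated under the following assumptions.

**Assumption 1 (Data).** The $x_i$ are independent $\mathcal N(0,I_d)$ vectors. The labels are deterministic, with $0<y_{\min}\le y_i\le y_{\max}$.

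**Assumption 2 (Step size and initialization).** We have $\eta=h/d$ with $h\in(0,1]$. The vector $w^{(0)}\ne0$ is deterministic, and $a:=d\|w^{(0)}\|^2/\|y\|^2\le\bar a$.

**Assumption 3 (High dimension).** For a sufficiently large constant $C_0$, we have $d\ge C_0n^2$ and $n\ge C_0$.

Random initializations independent of $X$ are covered by conditioning. The minimum-norm interpolator $w^\star$ has squared norm $(1+o(1))\|y\|^2/d$, so $a$ is essentially $\|w^{(0)}\|^2/\|w^\star\|^2$. The dimension and step-size regimes are those of Lai et al. (2026) for isotropic features. We write $q=1-h$ and $\bar q=1-h/2$.

**Primal-dual representation.** We use a rescaled form of the variables of Lai et al. (2026). Write $w^{(t)}=w^{(0)}+X^\top\alpha^{(t)}/d$ and $E=XX^\top/d-I$. Then $\alpha^{(0)}=0$ and
$$\alpha^{(t+1)}=\alpha^{(t)}+hr^{(t)},\qquad \beta^{(t)}=\alpha^{(t)}+b^{(t)},\qquad b^{(t)}:=\beta^{(0)}+E\alpha^{(t)}.\tag{1}$$

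**Activation times.** Define
$$\tau_i=\inf\{t\ge0:\beta_i^{(t)}>0\},\qquad S=\{i:\tau_i<\infty\},\qquad T=\max_{i\in S}\tau_i .$$
Example $i$ has *mass* $\mu_i=y_i^2/\|y\|^2\in[c/n,C/n]$, and $\mu(J)=\sum_{i\in J}\mu_i$. The mass activated at step $t$, and the mass activated from step $t$ onward, are
$$f_t=\mu\{i:\tau_i=t\},\qquad \delta_t=\sum_{t'\ge t}f_{t'}.$$

## 3 Implicit Bias Under a Data-independent Initialization

### 3.1 Gradient Descent Updates and Convergence

Once an example is active, it stays active and is fitted geometrically fast. The first part of the next lemma adapts arguments of Dana et al. (2025) and Lai et al. (2026).

**Lemma 1.** *With high probability, the following hold for all $t\ge0$.*

*(a) $\beta_i^{(t)}>0$ if and only if $t\ge\tau_i$.*

*(b) $\|\alpha^{(t)}-\tilde\alpha^{(t)}\|\le C\sqrt{n/d}\,\|y\|$, where $\tilde\alpha_i^{(t)}=y_i(1-q^{t-\tau_i})$ for $t>\tau_i$ and $\tilde\alpha_i^{(t)}=0$ otherwise.*

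*(c) $\|r^{(t)}\|^2\le\bar q^{\,2}\|r^{(t-1)}\|^2+\|y\|^2f_t$, where $r^{(-1)}=0$.*

Lemma 1 is proved in Appendix A.1. It reduces the problem to understanding the activation times.

### 3.2 The Fraction of Selected Examples

Fix $a_0\ge0$. Let $\xi\sim\mathcal N(0,1)$, and let $W$ be an independent standard Brownian motion. Put $F_0=1/2$ and $\bar Z_0=\sqrt{a_0}\,\xi$, and for $t\ge1$ define
$$\bar Z_t=q\bar Z_{t-1}+h\big(\sqrt{a_0}\,\xi+W(F_{t-1})\big),\qquad F_t=1-\Pr(\xi\ge0,\ \bar Z_1\ge0,\dots,\bar Z_t\ge0).\tag{2}$$
The sequence $F_t$ is nondecreasing. We call its limit $F(h,a_0)$.

**Theorem 1.** *With high probability, GD converges to*
$$w^{(\infty)}=\arg\min\{\|w-w^{(0)}\|:\ x_i^\top w=y_i\text{ for all }i\in S\},$$
*and $x_j^\top w^{(\infty)}\le0$ for all $j\notin S$. If $n\to\infty$ and $a\to a_0$, then $|S|/n$ and $\mu(S)$ converge in probability to $F(h,a_0)$. For every $h\in(0,1]$,*
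$$0.777<F(h,0)<0.864 .$$

Theorem 1 is proved in Appendix B.3. From a small initialization, GD thus recovers more than half of the initially inactive examples, and it leaves more than an eighth of the data unfitted. The limiting fraction does not depend on the labels.

## 4 Criticality of the Selection Process

### 4.1 Duration and Rate of Convergence

Our main result is that the selection is slow.

**Theorem 2.** *With high probability,*
$$\frac{c\sqrt n}{\log^3n}\le T\le C\sqrt n\,\log^4n,$$
*and for all $2\le t\le c\sqrt n/\log^3n$,*
$$\frac ct\le\frac{\mathcal R(w^{(t)})-\mathcal R(w^{(\infty)})}{\|y\|^2}\le\frac{C\log t}{t}.$$

The upper bounds are proved in Appendix B.2, and the lower bounds in Appendix C.4.

**Remark 1.** The slowness does not come from conditioning. For $h=1$, each GD step on the corresponding linear problem multiplies the norm of the residual by $O(\sqrt{n/d})$, which tends to zero as $d$ grows. The bounds of Theorem 2 do not depend on $d$.

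### 4.2 The Profile of the Rejected Examples

For $j\notin S$, let $m_j=-\sqrt d\,x_j^\top w^{(\infty)}/\|y\|\ge0$ be the normalized distance of example $j$ from the activation threshold.

**Theorem 3.** *Let $n\to\infty$, and let $z=z_n$ satisfy $z\to0$ and $z/\varepsilon\to\infty$. Then*
$$\frac{\mu\{j\notin S:\ m_j\le z\}}{z^2}\longrightarrow1\quad\text{in probability.}$$

Theorem 3 is proved in Appendix C.4.

**Remark 2.** The constant $1$ is the critical one. Suppose that Brownian particles have density $2\kappa z$ at distance $z$ from an absorbing wall. Running them for time $f$ absorbs mass $\kappa f$. In our system, activating mass $f$ advances the Brownian clock by $f$. So $\kappa$ is the reproduction number of the avalanche, and Theorem 3 says that GD drives it to $1$.

## 5 Main Proof Ideas

Define the *checkpoints* $u_t=a+\sum_{t'<t}f_{t'}$. Their limit is $u_\infty=a+\mu(S)$, and $\delta_t=u_\infty-u_t$. Let $\zeta_j=u_{\tau_j}$ for $j\in S$, and $\zeta_j=\infty$ for $j\notin S$.

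**Lemma 2 (Brownian coupling).** *On an extension of the probability space there are independent Brownian motions $B_1,\dots,B_n$, started at $-\varepsilon$, in a common filtration for which every $\zeta_j$ is a stopping time. We have $\tau_j=0$ if and only if $B_j(a)<B_j(0)$. Put*
$$Z_j^{(0)}=B_j(a),\qquad Z_j^{(t)}=qZ_j^{(t-1)}+hB_j(u_t).$$
*With high probability, $f_0\ge1/3$, consecutive activation times differ by at most $C\log n$, and*
$$\Big|Z_j^{(t)}+\varepsilon+\sqrt d\,\beta_j^{(t)}/\|y\|\Big|\le h\varepsilon/2\qquad\text{for all $j$ and all finite }t\le\tau_j.\tag{3}$$

This lemma is proved in Appendix A.2. We use two consequences of (3).

* **(P1)** $Z_j^{(t)}\ge-2\varepsilon$ for $t<\tau_j$. For $j\notin S$, letting $t\to\infty$ gives $|B_j(u_\infty)-m_j|\le2\varepsilon$, so $B_j(u_\infty)\ge-2\varepsilon$.
* **(P2)** $B_j(\zeta_j)\le0$ for $j\in S$. This is immediate if $\tau_j=0$. If $t=\tau_j\ge1$, then $h(B_j(u_t)+\varepsilon)=(Z_j^{(t)}+\varepsilon)-q(Z_j^{(t-1)}+\varepsilon)\le h\varepsilon$.

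We measure the density of inactive examples near the threshold, at clock time $u$ and spatial scale $\sqrt{U-u}$, by
$$N(u,U)=\sum_{j:\,\zeta_j>u}\mu_j\,\varphi_{U-u}(B_j(u)).$$
The critical profile $2z$ would give $N(u,U)=G(U-u)$, where
$$G(s)=\int_0^s\varphi_v(0)\,dv=\sqrt{2s/\pi}.$$

List $S$ as $i_1,i_2,\dots$ in order of activation, breaking ties by index, and let $v_k=a+\mu_{i_1}+\dots+\mu_{i_k}$. Example $j=i_k$ *owns* the clock interval $(v_{k-1},v_k]$, which lies to the right of $\zeta_j$. For $v$ in this interval and $U>v$, put
$$D(v,U)=\varphi_{U-v}(0)-\varphi_{U-\zeta_j}(B_j(\zeta_j)).$$
The excess over the critical density is described by
$$A(u,U)=\varphi_U(\varepsilon)-G(U-a)+\int_a^uD(v,U)\,dv .$$
Finally, let $u^+=a+\mu\{j:\zeta_j\le u\}$. For $a\le u<u_\infty$ this is the first checkpoint larger than $u$, and $u_\infty^+=u_\infty$.

**Lemma 3 (Monotonicity formula).** *With high probability, the following holds whenever $a\le u\le u_\infty$, $U\in[a+\frac14,a+3]$ and $U\ge u+\varepsilon^2$. The function $A$ is nondecreasing in $u$, it satisfies $\partial_UA\le-1/5$, and*
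$$N(u,U)=G(U-u)+A(u,U)-P(u,U)+M(u,U),\tag{4}$$
*where $0\le P(u,U)\le(u^+-u)/\sqrt{U-u}$ and $|M(u,U)|\le C\varepsilon+\frac12A(u,U)_+$.*

This lemma is proved in Appendix B.1. For the second formula, put
$$U_0=u_\infty+\varepsilon^2,\qquad \kappa(s)=N(u_\infty,U_0+s)/G(s).$$
Thus $\kappa(s)$ is the final reproduction number at scale $\sqrt s$. Let $L_j$ be the local time of $B_j$ at $0$, normalized by $d(B_j)_+=\mathbb 1\{B_j>0\}dB_j+\frac12dL_j$. Let $L(u)=\sum_j\mu_jL_j(u\wedge\zeta_j)$.

**Lemma 4 (Local-time formula).** *With high probability, for all $s\in[\varepsilon^2,1]$,*
$$\Big|\kappa(s)-\frac1{\sqrt{8\pi}}\int_0^{u_\infty}\frac{dL(u)}{\sqrt{U_0-u}\,(s+U_0-u)}\Big|\le\frac{C\varepsilon}{\sqrt s}.$$

This lemma is proved in Appendix C.1.

**Proof Sketch of Theorem 1:** Suppose that the clock nearly stalls. Then few inactive examples are near the threshold, so $A$ is small at a small scale. Since $A$ decreases in $U$, the system is subcritical at larger scales, and little mass can follow. This gives $\delta_t\lesssim\log t/t+\varepsilon$, which lets us exchange the limits in $t$ and $n$. For fixed $t$, the law of large numbers gives (2).

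**Proof Sketch of Theorems 2 and 3:** No example is activated between two checkpoints, so step $t$ generates local time of order at least $f_t^{3/2}$. By Lemma 4, it raises $\kappa$ at finer scales by at least a constant times $(f_t/\delta_t)^{3/2}$. Lemma 3 and an induction over scales show that $\kappa(s)=1+O(\sqrt s+\varepsilon/\sqrt s)$. For $\lambda\ge\varepsilon$, the steps with $\delta_t\asymp\lambda$ therefore satisfy $\sum(f_t/\delta_t)^{3/2}\lesssim\sqrt\lambda$. They also satisfy $\sum f_t/\delta_t\gtrsim1$. By Hölder's inequality, there are at least of order $1/\lambda$ such steps.

## 6 Discussion

Weak interactions between examples barely affect how an active example is fitted. They do decide which examples become active, and they turn geometric convergence into a power law. Exactly orthogonal data therefore miss a leading-order feature of high-dimensional data.

Our theorems concern one neuron, positive labels and isotropic Gaussian features. Signed labels, several neurons and dimensions between $n$ and $n^2$ are not covered. The logarithmic factors in Theorem 2 are probably not optimal. We have not estimated the constants, so the results do not say how large $n$ must be for the power law to be visible.

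# Appendix

We work on the intersection of the high-probability events introduced below. The proofs appear in logical order.

## A Proofs of the Reduction to Brownian Particles

### A.1 Proof of Lemma 1 (Active Examples)

With probability at least $1-2e^{-x^2/2}$, all singular values of $X$ are within $\sqrt n+x$ of $\sqrt d$ (Davidson and Szarek, 2001). So with high probability $\|E\|\le C\sqrt{n/d}\le1/2$, and also $\|\beta^{(0)}\|\le2\sqrt n\,\|w^{(0)}\|$. By Assumption 3,
$$\lambda:=\|\beta^{(0)}\|+2\|E\|\|y\|\le C\sqrt{n/d}\,\|y\|\le hy_{\min}/4 .$$

Suppose that $\|\alpha^{(s)}\|\le2\|y\|$ for all $s\le t$. Then $\|b^{(s)}\|\le\lambda$ for all $s\le t$. If example $i$ is active at a step $s\le t$ and $\alpha_i^{(s)}\ge0$, then (1) gives
$$\alpha_i^{(s+1)}=q\alpha_i^{(s)}+h(y_i-b_i^{(s)})>\lambda .$$
Since $\alpha_i^{(\tau_i)}=0$, this proves (a) up to step $t$. It follows that, for $s\le t$,
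$$\|\alpha^{(s+1)}-\tilde\alpha^{(s+1)}\|\le q\|\alpha^{(s)}-\tilde\alpha^{(s)}\|+h\lambda .$$
Hence $\|\alpha^{(t+1)}-\tilde\alpha^{(t+1)}\|\le\lambda\le\|y\|$. This closes the induction and proves (a) and (b).

On the examples active at step $t-1$, the residual is multiplied by a principal submatrix of $qI-hE$, whose norm is at most $\bar q$. A newly active example has $0<\beta_i^{(t)}\le\lambda$, so $|r_i^{(t)}|\le y_i$. This proves (c). ∎

By (c), the residual decays geometrically after step $T$. Hence $w^{(t)}$ converges to a point of $w^{(0)}+\mathrm{span}\{x_i:i\in S\}$ that interpolates the examples in $S$. This is the formula for $w^{(\infty)}$ in Theorem 1, and the inequalities for $j\notin S$ follow by passing to the limit. Moreover,
$$\mathcal R(w^{(t)})-\mathcal R(w^{(\infty)})=\tfrac12\big(\|r^{(t)}\|^2+\|y\|^2\delta_{t+1}\big).\tag{5}$$

### A.2 Proof of Lemma 2 (Brownian Coupling)

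The signs of the $\beta_j^{(0)}$ are independent and fair. So $f_0\ge1/3$ with high probability, by Hoeffding's inequality.

**Step 1: Construction.** Let $e_0,e_1,e_2,\dots$ be the Gram–Schmidt orthonormalization of $w^{(0)},x_{i_1},x_{i_2},\dots$. Let $\mathcal G_k$ be generated by $i_1,\dots,i_k$, their feature vectors, and all $x_j^\top e_l$ with $l\le k$.

Run GD on the examples $i_1,\dots,i_k$ alone. Its iterates lie in $\mathrm{span}(e_0,\dots,e_k)$. They agree with the true iterates up to and including the first step at which an unlisted example is active. So $\mathcal G_k$ determines that step, if it exists, and all examples activated at it. In particular, it determines $i_{k+1}$.

By induction on $k$, the components of the unlisted $x_j$ orthogonal to $e_0,\dots,e_k$ are independent standard Gaussian vectors given $\mathcal G_k$. Indeed, we pass to $\mathcal G_{k+1}$ by revealing one vector, chosen $\mathcal G_k$-measurably, and then the coordinate of each remaining vector along $e_{k+1}$.

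Set $\xi_{jk}=x_j^\top e_k$ when $k\le|S|$ and $j\notin\{i_1,\dots,i_k\}$. For all other $j\le n$ and $k\le n$, let $\xi_{jk}$ be a fresh standard Gaussian. The resulting array has independent $\mathcal N(0,1)$ entries. Define
$$B_j(0)=-\varepsilon,\qquad B_j(a)=-\varepsilon-\sqrt a\,\xi_{j0},\qquad B_j(v_k)-B_j(v_{k-1})=-\sqrt{\mu_{i_k}}\,\xi_{jk}.$$
Interpolate by independent Brownian bridges, and continue independently after $u_\infty$.

Let the filtration contain the paths so far, and let it reveal $\mathcal G_k$ and $x_{i_{k+1}}$ at clock time $v_k$. The length of each interval is then known at its start, so the $B_j$ are independent Brownian motions. The event $\{\zeta_j\le v_k\}$ is determined by $\mathcal G_k$, so $\zeta_j$ is a stopping time.

**Step 2: Approximation for $t\le n^2$.** Put
$$\hat w^{(t)}=\frac{\sqrt d\,w^{(t)}}{\|y\|},\qquad \tilde w^{(t)}=\sqrt a\,e_0+\frac1{\|y\|}\sum_k\tilde\alpha_{i_k}^{(t)}e_k .$$
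Solving the recursion for $Z_j$ gives, for $t\le\tau_j$,
$$Z_j^{(t)}=B_j(a)+\sum_{s<t}(1-q^{t-s})\big(B_j(u_{s+1})-B_j(u_s)\big)=-\varepsilon-x_j^\top\tilde w^{(t)}.$$

For a fixed permutation $\pi$, consider the triangular matrix $(\xi_{\pi(k),l}\mathbb 1\{l<k\})_{k,l}$. Its operator norm is a $1$-Lipschitz function of the array, with mean at most $C\sqrt n$. Gaussian concentration and a union bound make this norm at most $C\sqrt{n\log n}$ for all $n!$ permutations. Also,
$$(x_{i_k}^\top e_k)^2=\|x_{i_k}\|^2-\sum_{l<k}\xi_{i_kl}^2=d\big(1+O(\sqrt{n\log n/d})\big).$$
So the matrix with columns $x_{i_k}/\sqrt d-e_k$ has norm at most $C\sqrt{n\log n/d}$. With Lemma 1(b), this gives $\|\hat w^{(t)}-\tilde w^{(t)}\|\le C\sqrt{\log n/n}$ for all $t$. For $t\ge1$ we have $\|\tilde w^{(t)}\|\ge h\sqrt{f_0}$, and hence $\|\hat w^{(t)}\|\ge c$.

For $t\le\tau_j$, both $\hat w^{(t)}$ and $\tilde w^{(t)}$ coincide with the vectors obtained by deleting example $j$ and keeping the normalization $\|y\|$. Those vectors are independent of $x_j$. Gaussian tail and small-ball bounds, with a union bound, now give
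$$|x_j^\top(\hat w^{(t)}-\tilde w^{(t)})|\le\frac{C\log n}{\sqrt n}\le\frac{h\varepsilon}4,\qquad |x_j^\top\hat w^{(t)}|\ge cn^{-6}\tag{6}$$
for all $j$ and $1\le t\le\min(\tau_j,n^2)$. At $t=0$ the two vectors are equal.

**Step 3: Later times.** Let $K=\lceil C\log n\rceil$. Suppose that no example is activated during the $K$ steps ending at some $t\le n^2$. By Lemma 1(c), $\|r^{(t)}\|\le n^{-8}\|y\|$, and $\alpha$ moves by at most $2n^{-8}\|y\|$ up to the next activation. By (1), $x_j^\top\hat w$ then moves by at most $Cn^{-7}$ for each inactive $j$. By (6), there is no next activation.

Consecutive activation times therefore differ by at most $K$, and $T\le nK$. After step $n^2$, both $Z_j^{(t)}$ and $x_j^\top\hat w^{(t)}$ change by exponentially small amounts for $j\notin S$. Hence (6) implies (3). ∎

### A.3 Concentration of the Particle System

Call the multiples of $n^{-5}$ *grid points*.

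**Lemma 5.** *With high probability, the following hold.*

*(a) $\sum_j\mu_j\sup_{u\le a+1}B_j(u)^2\le C$. On $[0,a+1]$, each $B_j$ oscillates by at most $n^{-2}$ on intervals of length $n^{-5}$.*

*(b) Let $u\in[0,a+1]$ and $v\in(0,1]$ be grid points. Restrict all sums and sets to $\{j:\zeta_j>u\}$, and put $\Pi=\sum_j2\mu_j\Phi(-B_j(u)_+/\sqrt v)$. Then*
$$\mu\Big\{\min_{[u,u+v]}B_j\le0\Big\}\le\Pi+\varepsilon\sqrt\Pi+\varepsilon^2,\tag{7}$$
$$\sum_j\mu_je^{-B_j(u)_+^2/(2v)}\le C\mu\Big\{\max_{[u+3v,u+5v]}B_j\le-\sqrt v\Big\}+\varepsilon^2,\tag{8}$$
$$\sum_j\mu_j\big(2|B_j(u+v)-B_j(u)|-|B_j(u)|\big)_+^{10}\le Cv^5\Big(\sum_j\mu_je^{-B_j(u)^2/(16v)}+\varepsilon^2\Big).\tag{9}$$

*(c) If $\varepsilon^2\le v\le f_t$, then $L(u_{t+1})-L(u_{t+1}-v)\ge cv\sqrt{f_t}$.*

*Proof.* Part (a) follows from Gaussian tail bounds and Bernstein's inequality.

For (b), condition on the past at clock time $u$. The future increments are independent, and $\mu_j\le C/n$. Inequality (7) follows from the reflection principle and Bernstein's inequality.

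Given $B_j(u)=x$, the event in (8) has probability at least
$$c\,\Phi\big(-(x_++2\sqrt v)/\sqrt{3v}\big)\ge c\,e^{-x_+^2/(2v)}.$$
A Chernoff bound then gives (8).

In (9), the $j$-th tenth power vanishes unless the increment exceeds $|B_j(u)|/2$ in absolute value. By Cauchy–Schwarz, its mean is at most $Cv^5e^{-B_j(u)^2/(16v)}$. Truncate it at $Cv^5\log^5n$, which has no effect outside an event of probability $n^{-20}$. A Chernoff bound shows that the weighted sum is at most twice its mean plus $Cv^5\log^6n/n=Cv^5\varepsilon^2$.

Each estimate fails with probability at most $Cn^{-19}$, so a union bound over the grid proves (b).

For (c), fix grid points $a+\frac14\le u<u'<u''\le a+1$ with $u'-u\ge u''-u'\ge\varepsilon^2/10$. Consider the following conditions on $B_j$. Each is listed with a lower bound on its probability given the preceding ones.

1. $B_j(a)\ge B_j(0)$ and $B_j(a+\frac18)\in[1,2]$. The probability is at least $c$.
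2. $B_j>0$ on $[a+\frac18,u]$ and $B_j(u)\le\sqrt{u'-u}$. By reflection, the probability is at least $c(u'-u)$.
3. $|B_j(u')|\le\sqrt{u''-u'}$. The probability is at least $c\sqrt{(u''-u')/(u'-u)}$.
4. $L_j(u'')-L_j(u')\ge\sqrt{u''-u'}$. By scaling, the probability is at least $c$.

These conditions are independent across $j$. By Chernoff and union bounds, for every such triple the examples satisfying all four have mass at least $c\sqrt{(u'-u)(u''-u')}$.

Now take $u=u_{t+1}-f_t/4$, $u'=u_{t+1}-v/9$ and $u''=u_{t+1}$, rounding the first two up and the last one down to the grid. Since $f_0\ge1/3$, we have $u\ge a+\frac14$. Conditions 1 and 2, with (P2), force $\tau_j>t$, so $\zeta_j\ge u_{t+1}$. The local time in condition 4 therefore counts toward $L$. This proves (c). ∎

We also use the exponential inequality for a continuous martingale $M$ started at $0$ (Revuz and Yor, 1999):
$$\Pr\big(\exists u:\ |M_u|\ge x,\ \langle M\rangle_u\le V\big)\le2e^{-x^2/(2V)}.$$
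Take a union bound over dyadic values of $V$. For polynomially many martingales with polynomially bounded quadratic variations, we obtain with high probability
$$M_u^2\le C\log n\,\big(\langle M\rangle_u+1/n\big)\qquad\text{for all }u.\tag{10}$$
By a net argument, (10) extends to families indexed by one or two bounded real parameters, provided that $M$ and $\langle M\rangle$ are Lipschitz in the parameters with constants polynomial in $n$.

## B Proofs of the Upper Bounds and of Theorem 1

### B.1 Proof of Lemma 3 (Monotonicity Formula)

If $j$ owns $v$, then $\zeta_j\le v$ and
$$D(v,U)=\big[\varphi_{U-v}(0)-\varphi_{U-\zeta_j}(0)\big]+\varphi_{U-\zeta_j}(0)\Big[1-e^{-B_j(\zeta_j)^2/(2(U-\zeta_j))}\Big].$$
Both terms are nonnegative and nonincreasing in $U$; for the first, use the convexity of $s^{-1/2}$. So $A$ is nondecreasing in $u$. Since $\varphi_U(\varepsilon)$ also decreases in $U$, we get $\partial_UA\le-\varphi_{U-a}(0)\le-1/5$. The same expression gives two bounds that we need later:
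$$D(v,U)\le C\,\frac{v-\zeta_j+B_j(\zeta_j)^2}{(U-v)^{3/2}},\qquad -\partial_UD(v,U)\le C\,\frac{v-\zeta_j+B_j(\zeta_j)^2}{(U-v)^{5/2}}.\tag{11}$$

For fixed $U$, the process
$$M(u,U)=\sum_j\mu_j\varphi_{U-u\wedge\zeta_j}\big(B_j(u\wedge\zeta_j)\big)-\varphi_U(\varepsilon)$$
is a martingale in $u<U$. The examples with $\zeta_j\le u$ own exactly the interval $(a,u^+]$. Writing $j(v)$ for the owner of $v$, we obtain
$$N(u,U)=\varphi_U(\varepsilon)+M(u,U)-\int_a^{u^+}\varphi_{U-\zeta_{j(v)}}\big(B_{j(v)}(\zeta_{j(v)})\big)\,dv .$$
The integral over $(a,u]$ equals $G(U-a)-G(U-u)-\int_a^uD(v,U)\,dv$. Let $P$ be the integral over $(u,u^+]$. This gives (4) and the bound on $P$.

Since $(\varphi_s')^2\le Cs^{-3/2}\varphi_s$ and $\mu_j\le C/n$,
$$\langle M(\cdot,U)\rangle_u\le\frac Cn\int_0^u(U-v)^{-3/2}N(v,U)\,dv .$$
Let $M^*=\sup_{v\le u}|M(v,U)|$ and $A_+=A(u,U)_+$. For $v<a$ the integrand is bounded, because $U-v\ge1/4$. For $v\ge a$, (4) and monotonicity give $N(v,U)\le G(U-v)+A_++M^*$.

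On $U-u\ge\varepsilon^2$, both $M$ and $\langle M\rangle$ are polynomially Lipschitz in $U$. So (10) applies, and it gives
$$(M^*)^2\le\frac{C\log n}n\Big(\log n+\frac{A_++M^*}\varepsilon\Big)\le C\varepsilon\,(\varepsilon+A_++M^*).$$
Hence $M^*\le C\varepsilon+A_+/2$. ∎

### B.2 Proof of the Upper Bounds in Theorem 2

**Lemma 6.** *Let $25\varepsilon^2\le s\le1/60$, and let $K\ge0$ be an integer with $q^{K+1}\le s/4$. If $t\ge1$ and $u_{t+K+1}-u_t\le s$, then $\delta_t\le C\sqrt s$. Moreover, $|A(u_\infty,U_0)|\le C\varepsilon$.*

*Proof.* Round $s$ up to the grid, and choose a grid point $u$ with $u_t\in[u+3s,u+4s]$. Then $u\ge a+\frac14$ and $u^+\le u+4s$. The checkpoints $u_t,\dots,u_{t+K+1}$ all lie in the window $[u+3s,u+5s]$.

**Step 1: Few inactive examples are near the threshold.** Suppose that $\zeta_j>u$, that $B_j\le-\sqrt s$ on the window, and that $\sup_{[0,a+1]}|B_j|\le s^{-1/2}$. Then
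$$Z_j^{(t+K)}\le q^{K+1}s^{-1/2}-(1-q^{K+1})\sqrt s\le-\sqrt s/2<-2\varepsilon .$$
By (P1), $\tau_j\le t+K$. Such examples have mass at most $u_{t+K+1}-u^+\le5s$. By Lemma 5(a), the examples with $\sup|B_j|>s^{-1/2}$ have mass at most $Cs$. So (8) gives
$$H:=\sum_{\zeta_j>u}\mu_je^{-B_j(u)_+^2/(2s)}\le Cs .$$

**Step 2: Larger scales are subcritical.** For $s'\le s$ we have $N(u,u+s')\le H/\sqrt{s'}$. Taking $s'=s$ in Lemma 3 gives $A(u,u+s)\le C\sqrt s$. Since $\partial_UA\le-1/5$, a second use of Lemma 3 gives
$$N(u,u+s')\le G(s')+C\sqrt s-s'/5\qquad(s\le s'\le1).$$

**Step 3: Little mass can follow.** Let $v$ be $u_\infty-u$ rounded up to the grid, so that $3s\le v\le1$. Laplace transforms in $v$ verify the identities
$$2\Phi(-|x|/\sqrt v)=\int_0^v\varphi_{s'}(x)\,2\varphi_{v-s'}(0)\,ds',\qquad \int_0^vG(s')\,2\varphi_{v-s'}(0)\,ds'=v .$$
Examples with $B_j(u)<0$ contribute at most $H$ to the quantity $\Pi$ of Lemma 5. By Step 2,
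$$\Pi\le H+\int_0^vN(u,u+s')\,2\varphi_{v-s'}(0)\,ds'\le v+C\sqrt{sv}-cv^{3/2}.$$

By (P2), every example with $u<\zeta_j<\infty$ is counted on the left of (7). These examples have mass $u_\infty-u^+\ge v-5s$. Since $\Pi\le Cv$ and $\varepsilon\le\sqrt s$, inequality (7) gives $cv^{3/2}\le C\sqrt{sv}$. Therefore $\delta_t\le v\le C\sqrt s$.

For the last claim, take $t=T+1$ and $s=25\varepsilon^2$. The hypothesis holds because the clock has stopped. By Step 2 and the bound $D(v,U)\le\varphi_{U-v}(0)$,
$$A(u_\infty,U_0)\le A(u,u+s)+G(U_0-u)\le C\varepsilon .$$
The bound $A(u_\infty,U_0)\ge-C\varepsilon$ follows from (4), because $N\ge0$. ∎

If $t\ge1$ and $\delta_t\ge C\varepsilon$, apply Lemma 6 with $s=c\delta_t^2$ for a small constant $c$. Its conclusion fails, so the remaining mass drops by more than $c\delta_t^2$ within $C\log(2/\delta_t)$ steps. Thus halving the remaining mass from a value $\delta\ge C\varepsilon$ takes at most $C\delta^{-1}\log(2/\delta)$ steps. Summing over dyadic values of $\delta$ gives
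$$\delta_t\le\frac{C\log t}t+C\varepsilon\qquad(t\ge2).\tag{12}$$

After $\lceil\varepsilon^{-1}\log n\rceil$ steps, at most $Cn\varepsilon$ examples remain to be activated. Consecutive activations are at most $C\log n$ steps apart, so $T\le C\sqrt n\log^4n$.

Finally, Lemma 1(c) gives $\|r^{(t)}\|^2\le\|y\|^2(\bar q^{\,t}+\delta_{\lceil t/2\rceil})$. With (5) and (12), this proves the upper bound on the excess risk for $t\le c/\varepsilon$. ∎

### B.3 Proof of Theorem 1 (Implicit Bias)

The formula for $w^{(\infty)}$ was proved in Appendix A.1. The pairs
$$\big((B_j(a)-B_j(0))/\sqrt a,\ \ B_j(a+\cdot)-B_j(a)\big)$$
are independent copies of $(\xi,W)$. Let $\bar Z_{j,t}$ be the corresponding copies of $\bar Z_t$.

We show by induction that $\#\{j:\tau_j\le t\}/n$ and $u_{t+1}-a$ converge in probability to $F_t$. For $t=0$ this is the law of large numbers.

Assume the claim up to $t-1$. By continuity of Brownian paths, for each $\lambda>0$ the fraction of $j$ with $\max_{s\le t}|Z_j^{(s)}-\bar Z_{j,s}|>\lambda$ tends to $0$ in probability. None of $\bar Z_1,\dots,\bar Z_t$ has an atom at $0$. So by (3), the event $\{\tau_j>t\}$ agrees with the $j$-th copy of the event in (2) for all but a vanishing fraction of $j$. The law of large numbers completes the induction.

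The examples activated after step $t$ have mass $\delta_{t+1}$, and there are at most $Cn\delta_{t+1}$ of them. By (12), letting $n\to\infty$ and then $t\to\infty$ shows that $|S|/n$ and $\mu(S)$ tend to $F(h,a_0)$.

Now let $a_0=0$ and $F=F(h,0)$. Then $\bar Z_1=hW(\frac12)$, so $F_1=3/4$, and
$$\bar Z_2=h\big[(2-h)W(\tfrac12)+W(\tfrac34)-W(\tfrac12)\big].$$
The Gaussian orthant formula gives
$$F\ge F_2=\frac34+\frac1{4\pi}\arctan\frac1{\sqrt2\,(2-h)}>0.777 .$$

The events in (2) all hold if $\xi\ge0$ and $W>0$ on $[\frac12,F]$. By the arcsine law,
$$1-F\ge\frac1{2\pi}\arcsin\frac1{\sqrt{2F}}.$$
Inserting $F\le1$ on the right gives $F\le7/8$. Inserting $F\le7/8$ then gives $F<0.864$. ∎

## C Proofs of the Lower Bounds and of Theorem 3

By Lemmas 3 and 6, we have $A(u,U)\le C\varepsilon$ and $|M(u,U)|\le C\varepsilon$ for $a\le u\le u_\infty$ and $U_0\le U\le a+3$. Hence
$$N(u,U)\le C\sqrt{U-u}\qquad(0\le u\le u_\infty,\ U\ge U_0).\tag{13}$$
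The cases $u<a$ and $U>a+3$ are trivial, because then $U-u\ge1/3$. Since $P$ vanishes at $u_\infty$, we also have, for $s\in[\varepsilon^2,1]$,
$$\kappa(s)=1-\frac{A(u_\infty,U_0)-A(u_\infty,U_0+s)}{G(s)}+O\Big(\frac\varepsilon{\sqrt s}\Big)\le1+\frac{C\varepsilon}{\sqrt s}.\tag{14}$$

### C.1 Proof of Lemma 4 (Local-time Formula)

The solution of $\partial_\rho\chi=\frac12\partial_x^2\chi$ with initial value $\mathrm{sign}(x)\varphi_s(x)$ is
$$\chi(\rho,x)=\varphi_{s+\rho}(x)\,\mathrm{erf}\Big(x\sqrt{\tfrac s{2\rho(s+\rho)}}\Big).$$
It satisfies $\chi(\rho,0)=0$, and differentiation gives
$$\partial_x\chi(\rho,0)=\frac{\sqrt s}{\pi\sqrt\rho\,(s+\rho)},\qquad (\partial_x\chi)^2\le\frac{C\varphi_{s+\rho}(x)}{(s+\rho)^{3/2}}+\frac{C\varphi_\rho(x)}{\rho^{3/2}}.$$

For deterministic $U$ and $s$, apply the Itô–Tanaka formula to $\chi(U-u,B_j(u)_+)$, stopped at $\zeta_j$. This process starts at $0$, and by (P2) it also vanishes at $\zeta_j$. Summing over $j$ gives, for $u\le\min(U-\varepsilon^2,a+1)$,
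$$\sum_{\zeta_j>u}\mu_j\chi(U-u,B_j(u)_+)=\frac{\sqrt s}{2\pi}\int_0^u\frac{dL(v)}{\sqrt{U-v}\,(s+U-v)}+M'_u ,$$
where $M'$ is a martingale.

With high probability $L(a+1)\le n$. This identity then shows that $M'$ is polynomially Lipschitz in $(U,s)$, and the same is true of $\langle M'\rangle$. So (10) holds uniformly in $(U,s)$, and we may set $U=U_0$ and $u=u_\infty$. By (13),
$$\langle M'\rangle_{u_\infty}\le\frac Cn\int_0^{u_\infty}\frac{dv}{U_0-v}\le\frac{C\log n}n .$$
Hence $|M'_{u_\infty}|\le C\varepsilon$.

For $x\ge-2\varepsilon$ and $s\ge\varepsilon^2$,
$$0\le\varphi_{s+\varepsilon^2}(x)-\chi(\varepsilon^2,x_+)\le Cs^{-1/2}e^{-x^2/(4\varepsilon^2)}.$$
By (P1) and (13), the left side of the identity therefore differs from $N(u_\infty,U_0+s)$ by at most $C\varepsilon^2/\sqrt s\le C\varepsilon$. Dividing by $G(s)$ completes the proof. ∎

### C.2 Sizes of Steps and Overshoots

Put $\rho_t=U_0-u_t=\delta_t+\varepsilon^2$ and $\theta_t=f_t/\rho_t$.

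**Lemma 7.** *We have $\rho_{t+1}\ge c\rho_t$ and $\sum_t\theta_t^{3/2}\le C$. Consequently, $\rho_{t-p}\le e^{Cp^{1/3}}\rho_t$ for $0\le p\le t$.*

*Proof.* Lemma 4 and (14), at $s=\varepsilon^2$, give $\int_0^{u_\infty}(U_0-u)^{-3/2}dL(u)\le C$.

If $\rho_{t+1}\le f_t$, apply Lemma 5(c) with $v=\rho_{t+1}$. It shows that this integral is at least $c\sqrt{f_t/\rho_{t+1}}$. So $f_t\le C\rho_{t+1}$ in all cases, which is the first claim.

Lemma 5(c) with $v=f_t$ gives
$$L(u_{t+1})-L(u_t)\ge c\,(f_t^{3/2}-\varepsilon f_t),\tag{15}$$
which is trivial when $f_t<\varepsilon^2$. Hence
$$\sum_t\theta_t^{3/2}\le C+\varepsilon\sum_tf_t\rho_t^{-3/2}\le C+\varepsilon\int_{\varepsilon^2}^\infty\rho^{-3/2}d\rho\le C .$$

Finally, $\theta_t\le1-c$ for all $t$. By Hölder's inequality,
$$\log(\rho_{t-p}/\rho_t)\le C\sum_{p'=1}^p\theta_{t-p'}\le Cp^{1/3}.\qquad∎$$

Let $Q_t=\sum_{\tau_j=t}\mu_jB_j(u_t)^2$ be the total squared overshoot at step $t$. For $k\ge0$, group the steps by scale:
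$$I_k=\{t\le T:4^{-k}<\rho_t\le4^{1-k}\},\qquad \Omega_k=\sum_{t\in I_k}\theta_t^{3/2},\qquad \Gamma_k=\sum_{t\in I_k}\frac{f_t^2+Q_t}{\rho_t^2}.$$
Note that $\sum_k\Omega_k\le C$, that $\sum_{t\in I_k}f_t\le4^{1-k}$, and that $I_k$ is empty unless $\varepsilon2^k\le2$.

**Lemma 8.** *For all $k\ge0$, we have $\Gamma_k\le C\varepsilon^24^k+C\sum_{l\le k}4^{l-k}\,\Omega_l^{6/5}$.*

*Proof.* Let $\tau_j=t\ge1$, and put $O=-B_j(u_t)\ge0$. For $1\le p\le t$, define
$$\Delta_p=B_j(u_{t-p})-B_j(u_t),\qquad Y_{jp}=\big(2|\Delta_p|-|B_j(u_{t-p})|\big)_+ .$$
We have $Z_j^{(t-1)}=\sum_{p=1}^t\lambda_pB_j(u_{t-p})$, with weights $0\le\lambda_p\le q^{p-1}$ that sum to one. So (P1) gives $\sum_p\lambda_p\Delta_p\ge O-2\varepsilon$.

The terms with $\Delta_p<O/2$ contribute at most $O/2$ to this sum. For the other terms, $|B_j(u_{t-p})|=|\Delta_p-O|\le\Delta_p$, and hence $\Delta_p\le Y_{jp}$. Therefore $O\le4\varepsilon+2\sum_p\lambda_pY_{jp}$, and by Jensen's inequality,
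$$O^2\le32\varepsilon^2+8\sum_pq^{p-1}Y_{jp}^2 .$$

Let $v=u_t-u_{t-p}$, so that $v\le\rho_{t-p}$. If $v=0$, then $Y_{jp}=0$. Otherwise $v\ge c/n$, and rounding both checkpoints down to the grid changes $Y_{jp}$ by at most $5n^{-2}$. So (9) and (13) give
$$\sum_{\tau_j=t}\mu_jY_{jp}^{10}\le Cv^5\rho_{t-p}.$$
By Hölder's inequality,
$$\sum_{\tau_j=t}\mu_jY_{jp}^2\le Cv\,f_t^{4/5}\rho_{t-p}^{1/5}\le C\rho_{t-p}^2\,\theta_t^{4/5}\sum_{p'=1}^p\theta_{t-p'}.$$

Multiply by $q^{p-1}$ and sum over $p$. Using Lemma 7, $q<\bar q$ and Young's inequality, we obtain
$$\frac{f_t^2+Q_t}{\rho_t^2}\le\frac{C\varepsilon^2f_t}{\rho_t^2}+C\sum_{p=0}^t\bar q^{\,p}\,\theta_{t-p}^{9/5}.$$
This also holds for $t=0$, since $Q_0\le C$ and $\theta_0,\rho_0\ge c$.

By Lemma 7, $\bar q^{\,p}\le C\bar q^{\,p/2}\rho_t/\rho_{t-p}$. The ratio $\rho_t/\rho_{t-p}$ is at most $4^{l-k+1}$ when $t\in I_k$ and $t-p\in I_l$. Sum over $t\in I_k$, and use $\sum_{t'\in I_l}\theta_{t'}^{9/5}\le\Omega_l^{6/5}$. ∎

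### C.3 Induction over Scales

Put $\psi_k=2^{-k}+\varepsilon2^k$.

**Lemma 9.** *We have $\Omega_k\le C\psi_k$ for all $k\ge0$, and $|\kappa(s)-1|\le C(\sqrt s+\varepsilon/\sqrt s)$ for all $s\in[\varepsilon^2,1]$.*

*Proof.* **Step 1: A recursive inequality.** The interval $(u_t,u_{t+1}]$ is owned by the examples with $\tau_j=t$, and $U_0-v\ge c\rho_t$ on it. So (11) gives
$$A(u_\infty,U_0)-A(u_\infty,U_0+s)\le Cs+C\sum_t\frac{f_t^2+Q_t}{\rho_t^{3/2}}\min\Big(1,\frac s{\rho_t}\Big).$$
Let $s\ge\varepsilon^2$ satisfy $4^{-k-1}<s\le4^{-k}$. After division by $G(s)$, the last sum is at most $C\sum_l2^{-|k-l|}\Gamma_l$. Only scales with $\varepsilon2^l\le2$ contribute. Thus (14) and Lemma 8 give
$$-C\Big(\psi_k+\sum_l2^{-|k-l|}\Omega_l^{6/5}\Big)\le\kappa(s)-1\le C\varepsilon2^k.\tag{16}$$

Now let $0\le k<m$ with $\varepsilon2^m\le1$. The integrand in Lemma 4 is decreasing in $s$. Where $U_0-u\le4^{1-m}$, its values at $s=4^{-m}$ and $s=4^{-k}$ differ by at least $c\,8^m$. With (15), this gives
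$$\kappa(4^{-m})-\kappa(4^{-k})\ge c\,\Omega_m-C\varepsilon2^m .$$
Combining this with (16), we find a constant $C_1\ge1$ such that
$$\Omega_m\le C_1\Big(2^{-k}+\varepsilon2^m+\sum_l2^{-|k-l|}\Omega_l^{6/5}\Big)\qquad(0\le k<m).\tag{17}$$
For $\varepsilon2^m>1$, this holds trivially.

**Step 2: All intermediate scales are small.** Put $\omega=(120C_1)^{-5}$, and let $m_1$ be the largest $m$ with $C_1\varepsilon2^m\le\omega/4$. Let $K$ be a large constant integer. At most $C/\omega$ of the $\Omega_l$ exceed $\omega$. So there is $k_0\ge1$, bounded by a constant, with $\Omega_l\le\omega$ for $k_0\le l\le k_0+2K$.

Let $k_0+2K<m\le m_1$, and suppose that $\Omega_l\le\omega$ for $k_0\le l<m$. Apply (17) with $k=m-K$. The indices with $|k-l|<K$ satisfy the induction hypothesis, and the others contribute at most $C2^{-K}$. Therefore, for $K$ large,
$$\Omega_m\le C2^{-K}+\omega/4+3C_1\omega^{6/5}\le\omega .$$
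Hence $\Omega_m\le\omega$ for all $k_0\le m\le m_1$.

**Step 3: The sharp rate.** For any $m\ge0$, the indices $l\notin[k_0,m_1]$ contribute at most $C\psi_m$ to $\sum_l2^{-|m-l|}\Omega_l^{6/5}$. So (17) with $k=m-1$ gives
$$\Omega_m\le C\psi_m+2C_1\sum_{l=k_0}^{m_1}2^{-|m-l|}\Omega_l^{6/5}\qquad(m\ge1).$$

Let $\Lambda=\max_{k_0\le m\le m_1}\Omega_m/\psi_m^{9/10}$. We have $\psi_l\le2^{|m-l|}\psi_m$, and $\sum_{i\in\mathbb Z}2^{-|i|/10}<30$. By Step 2,
$$\Lambda\le C+60C_1\omega^{1/5}\Lambda=C+\Lambda/2 .$$
So $\Lambda\le C$, and $\Omega_l^{6/5}\le C\psi_l^{27/25}$ for $k_0\le l\le m_1$. For every $m\ge0$, it follows that
$$\sum_{l}2^{-|m-l|}\Omega_l^{6/5}\le C\psi_m+C\psi_m\sum_{l=k_0}^{m_1}\psi_l^{2/25}\le C\psi_m .$$
Inserting this into (17) and (16) proves both claims, the case of $\Omega_0$ being trivial. ∎

### C.4 Proofs of Theorems 2 and 3 (Criticality)

*Proof of the lower bounds in Theorem 2.* By Lemma 7, there is $c_0>0$ with $\rho_{t+1}\ge2c_0\rho_t$ for all $t$. Let $\lambda\in[\varepsilon,1/3]$, and suppose that $\rho_t\le c_0\lambda$. Let $J$ be the set of steps $t'$ with $c_0\lambda<\rho_{t'}\le\lambda$, so that $|J|\le t$.

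Since $\rho_0>1/3$, the first value $\rho_{t'}\le\lambda$ is at least $2c_0\lambda$. The steps in $J$ therefore carry mass at least $c_0\lambda$, and $\sum_{t'\in J}\theta_{t'}\ge c_0$.

These steps lie in a bounded number of scales $k$, each with $\psi_k\le C\sqrt\lambda$. By Hölder's inequality and Lemma 9,
$$c_0\le|J|^{1/3}\Big(\sum_{t'\in J}\theta_{t'}^{3/2}\Big)^{2/3}\le C(t\lambda)^{1/3}.$$

For $1\le t\le c_1/\varepsilon$, take $\lambda=c_1/t$, where $c_1\le1/3$ is small enough to contradict this inequality. We conclude that $\rho_t>c_0c_1/t$. Hence $\delta_t=\rho_t-\varepsilon^2\ge c/t$ in this range. In particular, $T\ge\lfloor c_1/\varepsilon\rfloor$, and (5) gives the lower bound on the excess risk. ∎

*Proof of Theorem 3.* Fix $\lambda>0$, and choose $s$ with $s+\varepsilon^2=z^2/(2\lambda)$. Then $s\to0$ and $s/\varepsilon^2\to\infty$, so $\kappa(s)\to1$ by Lemma 9. Therefore, in probability,
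$$\frac1{z^2}\sum_{j\notin S}\mu_je^{-\lambda B_j(u_\infty)^2/z^2}=\frac{2\sqrt{s(s+\varepsilon^2)}}{z^2}\,\kappa(s)\longrightarrow\frac1\lambda .$$

The left side is the Laplace transform of the measure that puts mass $\mu_j/z^2$ at $B_j(u_\infty)^2/z^2$ for each $j\notin S$. The right side is the Laplace transform of Lebesgue measure on $[0,\infty)$. Pointwise convergence of Laplace transforms implies convergence of the distribution functions at every continuity point of the limit (Feller, 1971, Section XIII.1). Hence, for each $x>0$,
$$z^{-2}\mu\{j\notin S:|B_j(u_\infty)|\le xz\}\longrightarrow x^2\quad\text{in probability.}$$
By (P1), $|B_j(u_\infty)-m_j|\le2\varepsilon=o(z)$. Letting $x\to1$ from both sides completes the proof. ∎
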